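# An Optimal Cutting Plane Method for Non-Smooth Learning with Hidden Dual Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many evaluations of a non-smooth empirical loss and its subgradient are needed to train a linear predictor. In high dimension, black-box methods such as subgradient descent and the cutting plane solvers for support vector machines guarantee an error of $O(1/\sqrt T)$. The known $O(1/T)$ methods manipulate one dual variable per example. We show that this access is unnecessary. For every loss with a bounded bilinear dual form and every convex regularizer, a deterministic black-box method has error at most $77RD/T$, where $R$ bounds the data and $D$ bounds the predictor. A lower bound for randomized methods matches this up to a constant. The proof rests on a guarantee for arbitrary convex functions that improves the full-matrix AdaGrad bound by a factor of $\sqrt T$. We also obtain the optimal deterministic rate $O(1/T^3)$ for smooth losses, and a randomized rate $\widetilde O(T^{-9/8})$ for losses that decompose over examples, such as the hinge loss.

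## 1 Introduction

Many solvers for regularized loss minimization see the training data through a single routine, which takes a predictor and returns the empirical loss and one subgradient. This interface allows one solver to handle many losses (Joachims, 2006; Teo et al., 2010). For a loss that couples the examples, such as the convex surrogate of the $F_1$ score, it is the natural one.

The interface appears to have a price. For general Lipschitz convex functions in high dimension, accuracy $\epsilon$ requires order $1/\epsilon^2$ calls, or $1/(\lambda\epsilon)$ calls with a $\lambda$-strongly convex regularizer (Nemirovski and Yudin, 1983). Zhang, Saha and Vishwanathan (2010) showed that the standard cutting plane solvers do suffer the slow rate on some learning problems. They obtained a faster rate for bounded data by giving up the interface. This leaves open whether the slow rate belongs to those solvers or to the oracle they use:

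> What is the first order oracle complexity of training a linear predictor on bounded data that the algorithm cannot see?

We answer this question with the idea behind the primal dual prox method of Yang, Mahdavi, Jin and Zhu (2012). They observe that the usual non-smooth losses have a bilinear dual form. The primal gradient is then a fixed linear image of a bounded dual variable, and they reach the rate $O(1/T)$ by updating that variable. A black-box method cannot update it or even observe it. However, the dual form still constrains the answers of the oracle: any $T$ subgradients form a matrix of nuclear norm $O(\sqrt T)$, whereas a general Lipschitz function allows order $T$. We design a method whose error is controlled by this nuclear norm.

The table gives the resulting numbers of oracle calls. None depends on the dimension or on the number of examples.

| Loss | Standard bound | This paper | Lower bound |
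|---|---|---|---|
| Lipschitz | $(RD/\epsilon)^2$ | $RD/\epsilon$ | matching, randomized |
| Lipschitz, strongly convex regularizer | $R^2/(\lambda\epsilon)$ | $R/\sqrt{\lambda\epsilon}$ | matching, randomized |
| $L$-smooth | $(LR^2D^2/\epsilon)^{1/2}$ | $(LR^2D^2/\epsilon)^{1/3}$ | matching, deterministic |
| Lipschitz and separable | $(RD/\epsilon)^2$ | $\widetilde O((RD/\epsilon)^{8/9})$, randomized | $(RD/\epsilon)^{2/3}$, deterministic |

The first three rows are tight up to constants. The last row is not. It does show that the ordinary hinge loss is strictly easier than the full class, and that a black-box method can beat the rate $O(1/T)$ on it.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the method, its analysis and its extensions. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Related Work

**Methods that open the loss.** Smoothing (Nesterov, 2005), mirror prox (Nemirovski, 2004) and primal dual methods (Chambolle and Pock, 2011; Yang et al., 2012) converge at the rate $O(1/T)$. Karmarkar, O'Carroll and Sidford (2025, 2026) reduced the cost of simplex-based matrix games to $\widetilde O(\epsilon^{-2/3})$ matrix-vector products, which matches a lower bound of Kornowski and Shamir (2024). All of these methods multiply the data matrix by dual vectors of their choice, which our oracle does not allow.

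**Cutting plane methods.** Classical methods use $O(d\log(1/\epsilon))$ calls in dimension $d$. Our algorithm is a regularized form of the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh (1988), and Lemma 5 adapts their volume inequality. Nesterov (1995) and Bubeck and Lee (2016) also combine cuts with dimension-free guarantees, at the classical rates.

**Adapting to geometry.** Let $G$ be the matrix of observed subgradients. Full-matrix AdaGrad has error $O(D\|G\|_*/T)$ (Duchi, Hazan and Singer, 2011), which gives only $O(1/\sqrt T)$ on our class. Guzmán (2015) asked whether a mismatch between the domain and the norm that measures regularity can speed up black-box methods. Martínez-Rubio et al. (2026) report rates of the same shape as ours, up to logarithms, for known pairs of $\ell_p$ norms. Here the relevant norm is determined by the data and is unknown. For quadratics, the gain from a bounded Hessian trace is familiar from conjugate gradients.

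**Tools used in the extensions.** We use the accelerated bundle-level step of Lan (2015) and randomized smoothing (Duchi, Bartlett and Wainwright, 2012). We also use the principle of Karmarkar et al. (2025) that a failed step should improve a model of the data. Our first lower bound embeds a construction of Garg, Kothari, Netrapalli and Sherif (2021).

## 3 Notations and Definitions

The examples are $x_1,\dots,x_n\in\mathbb R^d$, and they form the rows of $X$. We write $\operatorname{avg}_i$ for the average over $i\in[n]$, and put $\|\alpha\|_n^2=\operatorname{avg}_i\alpha_i^2$. We assume that $\operatorname{avg}_i\|x_i\|^2\le R^2$. The nuclear norm is $\|\cdot\|_*$, and $\|v\|_M^2=v^\top Mv$. Since $\log(1+a^2)\le a$ for $a\ge0$, every matrix $V$ satisfies
$$\log\det(I+VV^\top)\le\|V\|_*.\tag{1}$$

We consider the problem
$$\min_{w\in W}\ P(w)=F(w)+\Omega(w),\qquad F(w)=h(Xw),\tag{2}$$
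where $h:\mathbb R^n\to\mathbb R$ is convex and includes the labels. The regularizer $\Omega$ is convex and continuous on $W$. Unless stated otherwise, $W$ is a compact convex subset of the ball of radius $D$ about the origin.

The algorithm knows $W$, $\Omega$, $R$ and $D$. It does not know $X$ or $h$. An *oracle call* at $w\in\mathbb R^d$ returns $F(w)$ and an arbitrary subgradient $\nabla F(w)$. Complexity always means the number of calls.

**Definition.** The loss $F$ is

- *Lipschitz* if $h$ is $1$-Lipschitz for $\|\cdot\|_n$;
- *$L$-smooth* if $h$ is $L$-smooth for $\|\cdot\|_n$, with $L$ known;
- *separable* if $F(w)=\operatorname{avg}_i\ell_i(x_i^\top w)$ with each $\ell_i$ convex and $1$-Lipschitz.

## 4 A Cutting Plane Method for Hidden Bilinear Losses

We first derive the consequence of the dual form that we need. We then present the method and its guarantees. The longer proofs are in the appendices.

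### 4.1 Losses with a Bilinear Dual Form

By conjugacy, a Lipschitz loss can be written as
$$F(w)=\max_{\|\alpha\|_n\le1}\big\{\operatorname{avg}_i\alpha_ix_i^\top w-\psi(\alpha)\big\},$$
where $\psi$ is convex and may take the value $+\infty$. Every subgradient has the form $\operatorname{avg}_i\alpha_ix_i$ with $\|\alpha\|_n\le1$. In particular, $F$ is $R$-Lipschitz. The class contains:

- the hinge, absolute, quantile and $\epsilon$-insensitive losses, which are separable;
- the hinge loss with dual constraints, $\max_{\alpha\in Q}\operatorname{avg}_i\alpha_i(1-y_ix_i^\top w)$, for any compact convex $Q\subseteq[0,1]^n$;
- the multivariate losses of Joachims (2005), $\max_{y'\in\{\pm1\}^n}\{\mathrm{err}(y',y)+\frac12\operatorname{avg}_i(y_i'-y_i)x_i^\top w\}$, for any performance measure $\mathrm{err}$.

**Lemma 1.** Let $G$ have columns $g_t=\operatorname{avg}_i\alpha_{ti}x_i$ for $t\in[T]$. Then
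$$\|G\|_*\le\operatorname{avg}_i\|x_i\|\Big(\sum_t\alpha_{ti}^2\Big)^{1/2}\le R\Big(\sum_t\|\alpha_t\|_n^2\Big)^{1/2}.$$
In particular, any $T$ subgradients of a Lipschitz loss satisfy $\|G\|_*\le R\sqrt T$.

*Proof.* The matrix $G$ is the average of the rank-one matrices $x_i(\alpha_{1i},\dots,\alpha_{Ti})$. Apply the triangle inequality and then Cauchy–Schwarz. ∎

### 4.2 The Proposed Method

Let $Z\subset\mathbb R^d$ be compact, convex and contained in the ball of radius $D$. For a center $z$ and a matrix $C\succ0$, define
$$\Phi(z,C)=\frac{\|z\|^2+\operatorname{tr}C}{2s^2}-\frac12\log\det\frac{C}{s^2}-\frac d2 .$$
This is the relative entropy of $N(z,C)$ with respect to $N(0,s^2I)$. It is nonnegative and has compact sublevel sets.

**Algorithm 1 (regularized inscribed ellipsoids).** The input is $Z$, $D$ and a horizon $T$. Set $s^2=9D^2/T$. For $t=1,\dots,T$:

1. Let $(z_t,C_t)$ minimize $\Phi(z,C)$ subject to
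$$z\in Z,\qquad \|g_j\|_C\le g_j^\top(z_j-z)\quad\text{for all }j<t.\tag{3}$$
Stop if (3) is infeasible.
2. Announce $z_t$ and receive a vector $g_t$.

Condition (3) says that the ellipsoid with center $z$ and shape $C$ respects all earlier cuts. Two features distinguish the method from its classical ancestor.

(i) Directions that no cut touches contribute nothing to the shape term of $\Phi$. This removes the dimension from the analysis.

(ii) Only the center has to lie in $Z$. This lets us treat an arbitrary regularizer without linearizing it.

### 4.3 Convergence Analysis

We measure progress by
$$\Gamma=\max_{z\in Z}\ \min_t\ g_t^\top(z_t-z),$$
where $t$ ranges over the vectors received. If these are subgradients of a convex function, the best queried point has error at most $\Gamma$.

**Theorem 2.** Let Algorithm 1 receive arbitrary vectors, and suppose that $\Gamma>0$. Then it completes $T$ steps, and $G=(g_1,\dots,g_T)$ satisfies
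$$T\le9\log\det\Big(I+\frac{9D^2}{T\Gamma^2}GG^\top\Big).\tag{4}$$
Consequently, $\Gamma\le 27D\|G\|_*/T^{3/2}$.

Before proving this, we derive the main result from it.

**Theorem 3.** For a Lipschitz loss, a deterministic method makes at most $T$ calls, at points $w_t\in W$, and guarantees
$$\min_tP(w_t)-\min_{w\in W}\Big\{\max_t\big[F(w_t)+\nabla F(w_t)^\top(w-w_t)\big]+\Omega(w)\Big\}\le\frac{77RD}{T}.$$
In particular, $\min_tP(w_t)-\min_WP\le77RD/T$.

*Remark.* The left side of the display can be computed from the answers of the oracle, so it certifies the accuracy.

*Proof.* Let $\Omega_0=\min_W\Omega$, and run Algorithm 1 on
$$Z=\{(w,r):\ w\in W,\ |r|\le D,\ \Omega(w)\le\Omega_0+R(r+D)\}.$$
This set has radius at most $\sqrt2D$. At $(w_t,r_t)$, supply the vector $(\nabla F(w_t),R)$. By Lemma 1 these vectors form a matrix of nuclear norm at most $2R\sqrt T$. Theorem 2 gives $\Gamma\le54\sqrt2RD/T\le77RD/T$.

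Let $\bar w$ minimize the model in braces. The maximum over $t$ is $R$-Lipschitz, so comparison with a minimizer of $\Omega$ gives $\Omega(\bar w)\le\Omega_0+2RD$. Hence $(\bar w,\bar r)\in Z$ for $\bar r=(\Omega(\bar w)-\Omega_0)/R-D$. For some $t$,
$$\Gamma\ge\nabla F(w_t)^\top(w_t-\bar w)+R(r_t-\bar r)\ge\nabla F(w_t)^\top(w_t-\bar w)+\Omega(w_t)-\Omega(\bar w).$$
Rearranging proves the display. The last claim holds because the model lies below $P$. ∎

**Corollary 4.** Let $F$ be Lipschitz, and let $\Omega$ be $\lambda$-strongly convex on a closed convex set $W$, possibly unbounded. For $\epsilon\le R^2/\lambda$, accuracy $\epsilon$ is reached with $O(R/\sqrt{\lambda\epsilon})$ calls.

*Proof.* The minimizer of $\Omega$ has error at most $\max_r(Rr-\lambda r^2/2)=R^2/(2\lambda)$. A point with error at most $\Delta$ lies within $\sqrt{2\Delta/\lambda}$ of the optimum. Apply Theorem 3 to the part of $W$ within that distance of the point. This halves the error bound with $O(R/\sqrt{\lambda\Delta})$ calls, and these costs form a geometric series. ∎

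The proof of Theorem 2 needs one lemma, which is proved in Appendix A. Write $\Phi_t=\Phi(z_t,C_t)$.

**Lemma 5.** If $g_t\ne0$ and (3) is feasible at step $t+1$, then $\Phi_{t+1}\ge\Phi_t+\log(9/8)$.

*Proof of Theorem 2.* Since $\Gamma>0$, every $g_t$ is nonzero. Let $z^*$ attain $\Gamma$, and put
$$C^*=(s^{-2}I+\Gamma^{-2}GG^\top)^{-1}.$$
Since $(C^*)^{-1}\succeq\Gamma^{-2}g_tg_t^\top$, we have $\|g_t\|_{C^*}\le\Gamma\le g_t^\top(z_t-z^*)$. Thus $(z^*,C^*)$ satisfies every cut. The algorithm therefore does not stop early, and $\Phi_{T+1}$ is defined.

Now use Lemma 5, together with $\log(9/8)>1/9$ and $\operatorname{tr}C^*\le ds^2$:
$$\frac T9\le\Phi_{T+1}\le\Phi(z^*,C^*)\le\frac T{18}+\frac12\log\det\Big(I+\frac{s^2}{\Gamma^2}GG^\top\Big).$$
This is (4). By (1), it implies $T\le27D\|G\|_*/(\sqrt T\,\Gamma)$. ∎

### 4.4 Implementation Issues

Step 1 is a convex program in $z$ and $B=C^{1/2}$. Each cut is a second order cone constraint, and the objective is a quadratic minus $\log\det B$. It suffices to find a feasible pair within $10^{-3}$ of the minimum. The proof of Lemma 5 then loses $2\cdot10^{-3}$, and the increment still exceeds $1/9$.

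A step costs far more arithmetic than a subgradient step. Our claims concern oracle calls, and we do not claim a better running time.

### 4.5 Extensions and Discussion

The following form of Theorem 2 is used in all three extensions.

**Lemma 6.** Suppose that $\Gamma\ge\gamma>0$, and put $\eta=T\gamma^2/(162D^2)$. If $M\succeq\eta I$ and $\|g_t\|_{M^{-1}}\le1$ for all $t$, then $T\le18\log\det(M/\eta)$.

*Proof.* The matrix in (4) is at most $(M+GG^\top/18)/\eta$. Its log determinant is therefore at most
$$\log\det(M/\eta)+\operatorname{tr}(M^{-1}GG^\top)/18\le\log\det(M/\eta)+T/18.$$
Substitute this in (4). ∎

**Decaying spectra.** Let $\Omega=0$ and $\Sigma=\operatorname{avg}_ix_ix_i^\top$. Every subgradient $g$ of a Lipschitz loss satisfies $(g^\top v)^2\le v^\top\Sigma v$ for all $v$. Lemma 6 with $M=\Sigma+\eta I$ gives
$$T\le18\log\det\big(I+162D^2\Sigma/(T\Gamma^2)\big).$$
Suppose that the $j$th eigenvalue of $\Sigma$ is at most $R^2j^{-p}$, with $p>1$. Since $\sum_j\log(1+bj^{-p})=O_p(b^{1/p})$, the error is $O_p(RD\,T^{-(p+1)/2})$. Algorithm 1 achieves this without knowing $p$, $R$ or $\Sigma$.

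**Smooth losses.** We can take accelerated descent steps toward the centers of Algorithm 1, and make a cut or update a metric whenever such a step is unavailable. Appendix B proves the following result, which covers logistic regression.

**Theorem 7.** Let $F$ be $L$-smooth, $\Omega=0$ and $\epsilon\le LR^2D^2$. A deterministic method solves (2) to accuracy $\epsilon$ with $O((LR^2D^2/\epsilon)^{1/3})$ calls.

**Separable losses.** Averaging $\widetilde O(J)$ subgradients along one random line approximates the gradient of a smoothed loss. The error of the resulting tangent is essentially a $1/J$ fraction of the Bregman divergence. It is therefore harmless at points that are already coarsely optimal, and such points can be found with single calls. Appendix C balances these two costs.

**Theorem 8.** Let $F$ be separable and $\epsilon\le RD/2$. A randomized method solves (2) to accuracy $\epsilon$, with probability at least $0.9$, using $\widetilde O((RD/\epsilon)^{8/9})$ calls. Some calls are made outside $W$. The notation $\widetilde O$ hides only logarithms of $RD/\epsilon$.

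## 5 Lower Bounds

We first show that Theorem 3 and Corollary 4 are optimal.

**Theorem 9.** For every randomized method making $T$ calls, there is a hinge loss with known dual constraints, with $n,d=O(T)$ and $\|x_i\|=R$, on which the following holds with probability at least $1/2$.

(a) If $W$ is the ball of radius $D$ and $\Omega=0$, the error is at least $RD/(8(T+1))$.

(b) If $W=\mathbb R^d$ and $\Omega=\frac\lambda2\|\cdot\|^2$, the error is at least $R^2/(128\lambda(T+1)^2)$.

*Proof.* Put $d=k=4(T+1)$, and let $n$ be a power of two in $(k,2k]$. Take Hadamard vectors $h_1,\dots,h_k\in\{\pm1\}^n$ that are orthogonal to each other and to $\mathbf 1$. Draw $b\in\{\pm1\}^k$ uniformly, and set
$$y_i=1,\qquad x_i=-\frac R{\sqrt k}(b_1h_{1i},\dots,b_kh_{ki}),\qquad Q=\operatorname{conv}\Big\{\frac{\mathbf 1+h_j}2:j\in[k]\Big\}.$$
Orthogonality gives
$$F(w)=\max_{\alpha\in Q}\operatorname{avg}_i\alpha_i(1-x_i^\top w)=\frac12+\frac R{2\sqrt k}\max_jb_jw_j.$$
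The optimal value is $\frac12-\frac{RD}{2k}$ in case (a), and $\frac12-\frac{R^2}{8\lambda k^2}$ in case (b).

We now argue as Garg et al. (2021) do. The oracle scans the coordinates in decreasing order of $|w_j|$. It stops at the first $j$ with $b_jw_j\ge0$, which attains the maximum. If there is no such $j$, it scans all coordinates. In both cases its answer depends only on the scanned signs.

Reveal these signs to the algorithm. The others remain independent and uniform, and each newly revealed sign ends the scan with probability at least $1/2$. A call therefore reveals at most two new signs in expectation.

Treat the output $\hat w$ as one more call. If $F(\hat w)<1/2$, then all $k$ signs have been revealed. By Markov's inequality, this has probability at most $2(T+1)/k=1/2$. Otherwise $P(\hat w)\ge1/2$, which gives the stated errors. Averaging over $b$ yields a fixed instance. ∎

The classical chain construction shows that Theorem 7 is optimal for deterministic methods.

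**Proposition 10.** Let $W$ be the ball of radius $D$. Every deterministic method making $T$ calls has error at least $LR^2D^2/(4(T+1)^3)$ on some $L$-smooth least squares problem. It has error at least $RD/(\sqrt2(T+1)^{3/2})$ on some absolute loss problem.

*Proof.* Put $k=T+1$ and count the output as call $k$. Choose orthonormal $u_1,\dots,u_k\in\mathbb R^{2k}$, with $u_t$ orthogonal to the first $t$ query points. Write $a_0=D/\sqrt k$ and $a_j=u_j^\top w$, and define
$$F(w)=\frac1k\sum_{j=1}^k\varphi\Big(\frac R{\sqrt2}(a_j-a_{j-1})\Big),\qquad\varphi(a)=\frac{La^2}2\ \text{ or }\ |a|.$$
At call $t$, the terms with $j>t$ have argument zero, and the oracle gives them derivative zero. Its answer depends only on $u_1,\dots,u_t$, so the construction is consistent.

The point $a_0\sum_ju_j\in W$ has loss zero. The output has $a_k=0$, so by Jensen's inequality its loss is at least $\varphi(RD/(\sqrt2k^{3/2}))$. ∎

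## 6 Conclusions

A bilinear dual form speeds up optimization even when the dual variables are hidden. For Lipschitz losses of linear predictions, the black-box complexity is $\Theta(RD/\epsilon)$, and it is $\Theta(R/\sqrt{\lambda\epsilon})$ with a strongly convex regularizer. For smooth losses, the deterministic complexity is $\Theta((LR^2D^2/\epsilon)^{1/3})$. Separable non-smooth losses are strictly easier than general Lipschitz ones, but we have not determined their exact exponent. It also remains to attain these rates with cheap iterations.

## References

- S. Bubeck and Y. T. Lee. Black-box optimization with a politician. ICML, 2016.
- A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vision, 2011.
- J. Duchi, P. Bartlett and M. Wainwright. Randomized smoothing for stochastic optimization. SIAM J. Optim., 2012.
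- J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.
- A. Garg, R. Kothari, P. Netrapalli and S. Sherif. No quantum speedup over gradient descent for non-smooth convex optimization. ITCS, 2021.
- C. Guzmán. Open problem: The oracle complexity of smooth convex optimization in nonstandard settings. COLT, 2015.
- T. Joachims. A support vector method for multivariate performance measures. ICML, 2005.
- T. Joachims. Training linear SVMs in linear time. KDD, 2006.
- I. Karmarkar, L. O'Carroll and A. Sidford. Solving zero-sum games with fewer matrix-vector products. FOCS, 2025.
- I. Karmarkar, L. O'Carroll and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
- G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024, revised version.
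- G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program., 2015.
- D. Martínez-Rubio, B. Bullins, C. Guzmán and M. Molina. Preprints on first-order oracle complexity in nondual settings, 2026. Cited from memory and not used in any proof.
- A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities. SIAM J. Optim., 2004.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
- Y. Nesterov. Complexity estimates of some cutting plane methods based on the analytic barrier. Math. Program., 1995.
- Y. Nesterov. Smooth minimization of non-smooth functions. Math. Program., 2005.
- S. Tarasov, L. Khachiyan and I. Erlikh. The method of inscribed ellipsoids. Soviet Math. Dokl., 1988.
- C. H. Teo, S. V. N. Vishwanathan, A. Smola and Q. Le. Bundle methods for regularized risk minimization. JMLR, 2010.
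- T. Yang, M. Mahdavi, R. Jin and S. Zhu. An efficient primal dual prox method for non-smooth optimization. arXiv:1201.5283, 2012.
- X. Zhang, A. Saha and S. V. N. Vishwanathan. Lower bounds on rate of convergence of cutting plane methods. NIPS, 2010.

## Appendix A. Proof of Lemma 5

Write $(z,C)=(z_t,C_t)$ and $(z',C')=(z_{t+1},C_{t+1})$. Both pairs satisfy the constraints of step $t$. Put $\bar z=(z+z')/2\in Z$ and $u=(z-z')/2$. Diagonalize simultaneously:
$$C'=HH^\top,\qquad C=H\Lambda^2H^\top,\qquad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)\succ0.$$
Let $\lambda=\max_i\lambda_i$. For a cut $g=g_j$ with $j<t$, let $c(y)=g^\top(z_j-y)$ denote its slack. Then $\|H^\top g\|\le c(z')$ and $\|\Lambda H^\top g\|\le c(z)$.

We construct two pairs that are feasible at step $t$. The value of $\Phi$ at each is at least $\Phi_t$.

*First pair.* Let $C_1=H\big(\frac{I+\Lambda}2\big)^2H^\top$. The triangle inequality gives $\|g\|_{C_1}\le c(\bar z)$, so $(\bar z,C_1)$ is feasible. Also $C_1\preceq(C+C')/2$. Hence
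$$\Phi_t\le\Phi(\bar z,C_1)\le\frac{\Phi_t+\Phi_{t+1}}2-\sum_i\log\frac{1+\lambda_i}{2\sqrt{\lambda_i}}.$$
Every term of the sum is nonnegative, so
$$\Phi_{t+1}-\Phi_t\ge\log\frac{(1+\lambda)^2}{4\lambda}.\tag{5}$$

*Second pair.* Let $C_2=H\Lambda H^\top+uu^\top$. By Cauchy–Schwarz,
$$\|g\|_{C_2}^2\le c(z)c(z')+(g^\top u)^2=c(\bar z)^2,$$
so $(\bar z,C_2)$ is feasible. We have three relations:

- $\|\bar z\|^2+\|u\|^2=(\|z\|^2+\|z'\|^2)/2$;
- $H\Lambda H^\top\preceq(C+C')/2$;
- $\det(H\Lambda H^\top)=\sqrt{\det C\det C'}$.

Together with the rank-one determinant formula, they give
$$\Phi_t\le\Phi(\bar z,C_2)\le\frac{\Phi_t+\Phi_{t+1}}2-\frac12\log\big(1+u^\top(H\Lambda H^\top)^{-1}u\big).$$
The new cut says that $\|g_t\|_{C'}\le2g_t^\top u$. Since $g_t\neq0$, this forces $u^\top(C')^{-1}u\ge1/4$. As $H\Lambda H^\top\preceq\lambda C'$, we obtain
$$\Phi_{t+1}-\Phi_t\ge\log\Big(1+\frac1{4\lambda}\Big).\tag{6}$$

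Use (5) if $\lambda\ge2$, and (6) if $\lambda\le2$. Each gives at least $\log(9/8)$. ∎

## Appendix B. Proof of Theorem 7

### B.1 Stages

This subsection is shared with Appendix C. Let $w^*$ minimize $F$ on $W$.

A *stage* receives $w_0\in W$ with error at most $4\Delta$, and must return a point with error at most $3\Delta$. Put $\zeta=F(w_0)-3\Delta$. The stage returns the better of $w_0$ and its final point. We may therefore assume in the correctness proof that $F(w^*)\le\zeta$, and it suffices to reach $F(w)\le\zeta+2\Delta$.

Given an integer $N$, put $\tau=1/N$ and $\eta=N/(162D^2)$. The stage maintains:

- a point $w$, initially $w_0$;
- a run of Algorithm 1 on $W$ with horizon $N$, whose current center is $z$;
- a metric $M=\eta I+VV^\top$, where $V$ initially has no columns.

Each iteration ends with one of three steps.

- A *descent step* changes $w$.
- A *metric step* appends to $V$ a column $v$ with $\|v\|_{M^{-1}}\ge1$.
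- A *cut step* uses a closed convex set $K\ni w^*$ whose nearest point $p$ to $z$, in the norm of $M$, has $\|z-p\|_M\ge1$. It supplies $g=M(z-p)/\|z-p\|_M$ to Algorithm 1.

In a cut step, $\|g\|_{M^{-1}}=1$, and the optimality of $p$ gives $g^\top(z-w^*)\ge1$.

The stage ends after $N$ descent steps or $3N$ iterations. It also ends if a set to be projected on is empty, or if Algorithm 1 terminates.

**Lemma 11.** Suppose that $\|V\|_*\le N^{3/2}/(230D)$ whenever $V$ has at most $N$ columns. Then the stage makes $N$ descent steps.

*Proof.* While $V$ has at most $N$ columns, (1) gives
$$\log\det(M/\eta)\le\|V\|_*/\sqrt\eta<N/18.$$
Each metric step at least doubles $\det M$, so there are fewer than $N$ of them.

The cuts have $\Gamma\ge1$, so Algorithm 1 does not stop early. The matrix $M$ only grows, so all cuts satisfy $\|g\|_{M^{-1}}\le1$ for the current $M$. If there were $N$ cuts, Lemma 6 with $\gamma=1$ would contradict the display. Thus there are fewer than $N$ cuts, and $N$ descent steps occur within $3N$ iterations. ∎

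### B.2 The Iteration for Smooth Losses

Take $N=\lceil38(LR^2D^2/\Delta)^{1/3}\rceil$.

**Algorithm 2 (one iteration).**

1. Query $q=(1-\tau)w+\tau z$. Let $A$ be the tangent of $F$ at $q$, and let $K=\{y\in W:A(y)\le\zeta\}$.
2. Let $p$ be the $M$-projection of $z$ on $K$. If $\|z-p\|_M\ge1$, make a cut step and end the iteration.
3. Query $w^+=(1-\tau)w+\tau p$, and compute $m=(\nabla F(w^+)-\nabla F(q))^\top(w^+-q)$.
4. If $m\le\tau\Delta$, set $w\leftarrow w^+$. Otherwise append $v=\tau(\nabla F(w^+)-\nabla F(q))/m$.

Convexity gives $w^*\in K$, so the cut steps are valid. An appended column has $v^\top(p-z)=1$ and $\|p-z\|_M<1$, so the metric steps are valid.

Write $\nabla F(w^+)-\nabla F(q)=\operatorname{avg}_i\delta_ix_i$, where $\delta$ is the difference of the gradients of $h$. Cocoercivity gives $\|\delta\|_n^2\le Lm$. In a metric step we therefore have $\|\tau\delta/m\|_n^2\le\tau L/\Delta$. By Lemma 1, any $N$ such columns have nuclear norm at most
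$$R\sqrt{L/\Delta}\le N^{3/2}/(230D).$$
Thus Lemma 11 applies.

In a descent step, convexity gives
$$F(w^+)\le A(w^+)+m\le(1-\tau)F(w)+\tau(\zeta+\Delta).$$
After $N$ such steps, $F(w)-\zeta-\Delta\le2\Delta/e\le\Delta$. The stage therefore succeeds with $O(N)$ calls.

To start, minimize over $W$ the tangent at any point of $W$. The result has error at most $2LR^2D^2$. Each stage multiplies the error bound by $3/4$, and summing the costs proves the theorem. ∎

## Appendix C. Proof of Theorem 8

The lifting in the proof of Theorem 3 replaces $P$ by $F(w)+Rr$ on a convex set. This is again a separable loss, with data radius $2R$. To see this, use the examples $(2x_i,0)$ with losses $2\ell_i(a/2)$, and $n$ copies of $(0,2R)$ with loss $a$.

We may thus assume that $\Omega=0$ and, after scaling, that $R=D=1$. Examples with $x_i=0$ contribute a constant and are omitted from the sums below. Any starting point has error at most $2$.

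We construct a stage as in Appendix B.1. For a sufficiently large absolute constant $C_0$, put
$$\sigma=\Delta/250,\qquad J=10+\lceil\sigma^{-2/9}\rceil,\qquad N=\lceil C_0\sigma^{-2/3}\log^{1/3}(1/\sigma)\rceil,\qquad\kappa=N/460.$$

### C.1 Smoothing Along a Line

Draw $\xi\sim N(0,I)$ once per stage, and put $c_i=\sigma|x_i^\top\xi|$. Call $i$ *good* if $|x_i^\top\xi|\ge\sigma\|x_i\|$, and *bad* otherwise.

A standard normal variable $\nu$ satisfies $\Pr(|\nu|<\sigma)\le\sigma$ and $\mathbb E[\mathbf 1_{|\nu|\ge\sigma}/|\nu|]\le1+\log(1/\sigma)$. By Markov's inequality, with probability at least $0.7$,
$$\operatorname{avg}_ic_i\le10\sigma,\qquad\operatorname{avg}_i\mathbf 1_{\rm bad}\|x_i\|\le10\sigma,\qquad\operatorname{avg}_i\mathbf 1_{\rm good}\frac{\|x_i\|^2}{c_i}\le\frac{10(1+\log(1/\sigma))}\sigma.\tag{7}$$
Fix such a $\xi$.

Let $\pi_j\propto e^{-|j|/J}$ be a probability distribution on $\mathbb Z$, and let $U$ be uniform on $(0,1)$. Put $S_j(U)=\sigma(j+U)/J$, and define
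$$f(w)=\mathbb E_U\sum_j\pi_jF(w+S_j(U)\xi)=\operatorname{avg}_i\phi_i(x_i^\top w),$$
where $\phi_i$ is the corresponding smoothing of $\ell_i$. Since $\sum_j\pi_j|j|\le J$, (7) gives $|f-F|\le20\sigma$.

The algorithm estimates $\nabla f$ by
$$\hat g(w,U)=\sum_{|j|\le\lceil J\log(4/\sigma)\rceil}\pi_j\nabla F(w+S_j(U)\xi).$$
The omitted weights sum to at most $\sigma/4$. Hence $\hat g(w,U)$ is within $\sigma/4$ of $\operatorname{avg}_is_i(x_i^\top w,U)x_i$, where
$$s_i(a,U)=\sum_{j\in\mathbb Z}\pi_j\,\ell_i'\big(a+S_j(U)x_i^\top\xi\big).$$
For fixed $a$, these derivatives exist for almost every $U$, and $\mathbb E_Us_i(a,U)=\phi_i'(a)$.

**Lemma 12.** Fix $i$ and omit it from the notation. There is a function $\theta:\mathbb R\to[0,1]$ with the following properties. For $a,b\in\mathbb R$, put
$$\delta=\phi'(b)-\phi'(a),\qquad\hat\delta=s(b,U)-s(a,U),\qquad m=\delta(b-a).$$
Then, almost surely:

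(a) $|s(a,U)-\phi'(a)|\le\theta(a)/J$.

(b) $\theta(a)|b-a|\le3\big[\phi(b)-\phi(a)-\phi'(a)(b-a)\big]+c$.

(c) $|\hat\delta-\delta|\,|b-a|\le\big(4\theta(a)|b-a|+3m\big)/J$.

(d) $c\,\mathbb E_U\hat\delta^2\le2m+12\,\theta(a)|b-a|/J$.

*Proof.* The random shift $S_j(U)x^\top\xi$ has a density $\rho$ that equals $J\pi_j/c$ on the $j$th of a sequence of half-open cells of length $c/J$. Let $\mu=\ell''$, a nonnegative measure of mass at most $2$. Define
$$\theta(a)=c\int\rho(t-a)\,\mu(dt).$$
Then $\phi'(b)-\phi'(a)=c^{-1}\int_a^b\theta$. Since $\pi_j\le\pi_0\le1/(2J)$, we have $\theta\le1$.

A shift of length at most $c$ changes the cell index by at most $J$. Therefore
$$\theta(a)/3\le\theta(b)\le3\theta(a)\qquad\text{whenever }|a-b|\le c.\tag{8}$$

(a) Inside a cell translated by $a$, the derivative $\ell'$ differs from its average by at most the $\mu$-mass of that cell. The sum of these masses with weights $\pi_j$ is $\theta(a)/J$.

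(b) The claim is immediate if $|b-a|\le c$. Otherwise, (8) gives $|\phi'(t)-\phi'(a)|\ge\theta(a)/3$ whenever $|t-a|\ge c$. The bracket is then at least $\theta(a)(|b-a|-c)/3$.

(c) By (a), $|\hat\delta-\delta|\le(\theta(a)+\theta(b))/J$. If $|b-a|\le c$, use $\theta(b)\le3\theta(a)$. Otherwise (8) gives $|\delta|\ge\theta(b)/3$, so $\theta(b)|b-a|\le3m$.

(d) By monotonicity, $\hat\delta$ has constant sign, so $\mathbb E|\hat\delta-\delta|\le2|\delta|$. Also $|\hat\delta-\delta|\le2/J$. Hence $\mathbb E\hat\delta^2\le\delta^2+4|\delta|/J$. From $\theta\le1$ we get $c\delta^2\le m$. Finally, $c|\delta|\le3\theta(a)|b-a|$ if $|b-a|\le c$, and $c|\delta|\le m$ otherwise. Combine these bounds, using $J\ge4$. ∎

### C.2 The Iteration

The following routine looks for a coarsely optimal point near the center. If it makes a cut step or a metric step, the whole iteration ends.

**Repair$(K)$.** Repeat:

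1. Let $p$ be the $M$-projection of $z$ on $K$. If $\|z-p\|_M\ge1$, make a cut step.
2. Query $p$. If $F(p)\le\zeta+J\sigma$, return $p$.
3. If $\kappa\|\nabla F(p)\|_{M^{-1}}\ge1$, make a metric step with $v=\kappa\nabla F(p)$.
4. Intersect $K$ with $\{y:F(p)+\nabla F(p)^\top(y-p)\le\zeta\}$.

The added halfspaces contain $w^*$. Consecutive projections are at least $\kappa J\sigma$ apart in the norm of $M$. The sets are nested, so $\|z-p\|_M^2$ grows by at least $(\kappa J\sigma)^2$ in each pass. Repair therefore makes at most $1+(\kappa J\sigma)^{-2}$ calls.

**Algorithm 3 (one iteration).**

1. Let $u=\mathrm{Repair}(W)$ and $q=(1-\tau)w+\tau u$. Draw $U$, and set
$$\hat A(y)=F(q)+\hat g(q,U)^\top(y-q),\qquad K=\{y\in W:\hat A(y)\le\zeta+42\sigma\}.$$
2. If $u\in K$, make the descent step $w\leftarrow q$ and end the iteration.
3. Let $p$ be the point on the segment from $u$ to $\mathrm{Repair}(K)$ at which $\hat A(p)=\zeta+42\sigma$. Put $w^+=(1-\tau)w+\tau p$.
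4. Draw a fresh $U'$. Set $\hat d=\hat g(w^+,U')-\hat g(q,U')$ and $\hat m=\hat d^\top(w^+-q)$.
5. If $\hat m\le\tau\sigma$, set $w\leftarrow w^+$. Otherwise append $v=2\tau\hat d/\hat m$.

The column in step 5 has $v^\top(p-u)=2$ and $\|p-u\|_M<2$, so it is a valid metric step.

### C.3 Analysis of a Stage

**Accuracy of the tangent.** Let $A$ be the exact tangent of $f$ at $q$, and put $B=f-A\ge0$. Lemma 12(a,b), the first bound in (7) and the truncation bound give
$$|\hat A(y)-A(y)|\le3B(y)/J+22\sigma\qquad\text{for all }y\in W.\tag{9}$$
In particular, $\hat A(w^*)\le f(w^*)+22\sigma\le\zeta+42\sigma$. Thus $w^*\in K$, and all cut steps are valid.

If the iteration ends at step 2, write $p=u$ and $w^+=q$. In either case $p\in K$. By convexity, $F(p)\le\zeta+J\sigma$, so $f(p)\le\zeta+(J+20)\sigma$. If $A(p)\ge\zeta$, then $B(p)\le(J+20)\sigma$, and we can apply (9). In all cases,
$$A(p)\le\zeta+73\sigma.\tag{10}$$

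**Accuracy of the test.** Suppose that step 4 is reached. Both $y=u$ and $y=p$ satisfy
$$\hat A(y)\ge\zeta+42\sigma,\qquad f(y)\le\zeta+(J+20)\sigma.$$
Then (9) gives $B(y)\le J\sigma+B(y)/2$, that is, $B(y)\le2J\sigma$. Apply Lemma 12(b) from $q$ to each of these two points:
$$\operatorname{avg}_i\theta_i(x_i^\top q)\,|x_i^\top(p-u)|\le3\big(B(u)+B(p)\big)+20\sigma\le14J\sigma.\tag{11}$$

Let $m=(\nabla f(w^+)-\nabla f(q))^\top(w^+-q)$. Use Lemma 12(c) with $a=x_i^\top q$ and $b=x_i^\top w^+$. Since $w^+-q=\tau(p-u)$, (11) and the truncation bound give $|\hat m-m|\le57\tau\sigma+m/2$. Hence
$$m\le2\hat m+114\tau\sigma.\tag{12}$$

**Descent steps.** Every descent step has $m\le116\tau\sigma$, including those at step 2, where $m=0$. By (10),
$$f(w^+)\le A(w^+)+m\le(1-\tau)f(w)+\tau(\zeta+189\sigma).$$
After $N$ descent steps, using $|f-F|\le20\sigma$, we obtain
$$F(w)\le\zeta+3\Delta/e+217\sigma\le\zeta+2\Delta.$$

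**Metric steps.** It remains to check the hypothesis of Lemma 11. For each iteration that reaches step 4, let $\hat\delta_i$ be as in Lemma 12, computed with $U'$. Put
$$Y=\frac{\operatorname{avg}_ic_i\hat\delta_i^2}{m+\tau\sigma}.$$
The points $q$ and $w^+$ are fixed before $U'$ is drawn. Lemma 12(d) and (11) therefore give $\mathbb E[Y\mid\text{past}]\le168$. There are at most $3N$ iterations, so with probability at least $0.9$ the sum of all the $Y$ is $O(N)$.

Assume this event, and suppose that $V$ has at most $N$ columns. We split $V$ into three parts.

*Columns from Repair.* By Lemma 1, their nuclear norm is at most $\kappa\sqrt N=N^{3/2}/460$.

*Bad examples and truncation in the columns from step 5.* We have $|\hat\delta_i|\le2$ and $\hat m>\tau\sigma$. By (7), this part of a column has norm at most $(2/\sigma)(20\sigma+\sigma/2)=41$. Its total nuclear norm is at most $41N$.

*Good examples in the columns from step 5.* For these columns, (12) gives $m+\tau\sigma\le117\hat m$. Hence
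$$\operatorname{avg}_ic_i\big(2\tau\hat\delta_i/\hat m\big)^2\le468\,\tau Y/\sigma.$$
Apply the first inequality of Lemma 1, and then Cauchy–Schwarz with weights $c_i$. The nuclear norm of this part is at most
$$\Big(\operatorname{avg}_i\mathbf 1_{\rm good}\frac{\|x_i\|^2}{c_i}\Big)^{1/2}\Big(\frac{468\,\tau}\sigma\sum Y\Big)^{1/2}=O\Big(\frac{\sqrt{\log(1/\sigma)}}\sigma\Big),$$
where the implied constant does not depend on $C_0$.

For large $C_0$, the three parts sum to at most $N^{3/2}/230$. Lemma 11 then applies, so the stage succeeds with probability at least $0.7\cdot0.9>1/2$.

**Number of calls.** Whether or not it succeeds, a stage makes
$$O\Big(N\big[J\log(1/\sigma)+(NJ\sigma)^{-2}\big]\Big)=\widetilde O(\Delta^{-8/9})$$
calls. There are $O(\log(1/\epsilon))$ stages. Repeat each one $O(1+\log\log(4/\epsilon))$ times from the same starting point, and keep the best output. Then all stages succeed with probability at least $0.9$, and the total number of calls is $\widetilde O(\epsilon^{-8/9})$. ∎
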